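\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\He}{\mathsf H}
\newcommand{\T}{\mathsf T}
\newcommand{\bi}{\mathbf i}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{Diag}

\title{Left definite multiparameter eigenvalue problems\\ can be solved by multiindex in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

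\begin{document}
\maketitle

\begin{abstract}
We consider Hermitian multiparameter eigenvalue problems with rational data that are left definite with respect to a given vector. We show that the eigenvalue of any prescribed signed multiindex can be computed with backward error $\varepsilon$ in deterministic time polynomial in the input length and $\log(1/\varepsilon)$. The number $m$ of parameters is part of the input, no initial guess is needed, and no condition number enters the bound. The result extends to locally definite problems that satisfy the cofactor condition of left definiteness, as those obtained by separating an elliptic equation do. The proof is a reduction to a recent search theorem of OpenAI. For arbitrary locally definite problems, an independent method takes time $m^{\mathcal O(m^2)}$ times a polynomial of fixed degree. A polynomial bound for that whole class would solve P-matrix linear complementarity problems in polynomial time.
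\end{abstract}

\section{Introduction}

Let $A_{k\ell}\in\mathbb C^{n_k\times n_k}$ be Hermitian matrices, where $k=1,\ldots,m$ and $\ell=0,\ldots,m$. The \emph{multiparameter eigenvalue problem} (MEP) asks for $\lambda=(\lambda_0,\ldots,\lambda_m)\neq0$ and unit vectors $u_k$ such that
\begin{equation}\label{eq:MEP}
A_k(\lambda)u_k=0\quad\text{for }k=1,\ldots,m,\qquad\text{where}\quad A_k(\lambda)=\sum_{\ell=0}^m\lambda_\ell A_{k\ell}.
\end{equation}
Fixing $\lambda_0=1$ gives the inhomogeneous form. A real eigenvalue has \emph{multiindex} $\bi=(i_1,\ldots,i_m)$ if it is a common zero of the functions
\begin{equation}\label{eq:F}
F_k(\lambda)=\text{the $i_k$-th largest eigenvalue of }A_k(\lambda).
\end{equation}
For locally definite problems, a multiindex and a sign single out exactly one eigenvalue on the unit sphere~\cite{Volkmer}. For Sturm--Liouville problems the multiindex records the oscillation numbers. There are $\prod_k n_k$ multiindices, but the input has only $(m+1)\sum_k n_k^2$ entries. We ask whether the eigenvalue with a given label can be found at a cost polynomial in the size of the input.

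The classical approach passes to operator determinants of order $\prod_k n_k$~\cite{Atkinson,HKP}, so its cost is exponential in $m$. Subspace methods have been developed for two and three parameters~\cite{HKP,HMMP}. Homotopy methods aim at the whole spectrum~\cite{RDYL}, and a recent contour method at the eigenvalues in a region~\cite{GT}. For $m=2$, an eigenvalue can be targeted by its index through bisection~\cite{Ji} or an alternating iteration~\cite{EN}.

Our starting point is the work of Eisenmann~\cite{Eis}, who applies a semismooth Newton method to~\eqref{eq:F}. Each step has polynomial cost, and convergence is locally quadratic. Global convergence is proved there for the multiindex $(1,\ldots,1)$ of a problem that is both left and right definite, at a rate that depends on the conditioning. That multiindex is special, since all $F_k$ are then convex. In the experiments of~\cite{Eis} with coefficients of Vandermonde type, the method fails for some eigenvalues when $m$ is large. We know of no earlier bound for general multiindices that is polynomial in the input length and the number of digits.

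We prove such a bound for left definite problems in Theorem~\ref{thm:main}. More generally, the theorem covers locally definite problems that are \emph{elliptic} with respect to a given rational vector, a condition explained in Sections~\ref{sec:def} and~\ref{sec:SL}. If the input has bit length $L$, then the eigenvalue of any signed multiindex is obtained with backward error $\varepsilon$ in time $\poly(L,\log(1/\varepsilon))$. For a prescribed forward error, a condition number enters through its logarithm only. For finite difference discretizations of separable elliptic operators this logarithm is polynomial in $L$, and the lowest eigenvalues can be listed at polynomial cost each (Corollary~\ref{cor:lowest}).

In Theorem~\ref{thm:fpt} we drop ellipticity and treat every locally definite problem in time $m^{\mathcal O(m^2)}\poly(L,\log(1/\varepsilon))$. Thus neither the matrix sizes nor the number of digits is raised to a power depending on $m$. We do not obtain polynomial time in this generality. Section~\ref{sec:limits} shows that doing so would settle the complexity of the P-matrix linear complementarity problem.

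Theorem~\ref{thm:main} relies on a search theorem from OpenAI's work on linear programming~\cite{OpenAI}, which we use as a black box in the form proved in~\cite{ACIT}; see~\cite{Fearnley} for an exposition. It also uses a sign normalization of a kind familiar from Binding's work on definiteness~\cite{Binding81,Binding82}. We show that this normalization can be computed in polynomial time, after a perturbation that removes the dependence on conditioning, and that inertia counts then supply the signs the search requires. The proof of Theorem~\ref{thm:fpt} does not use the search theorem. It combines a topological lemma with iterative reweighting in the style of Clarkson~\cite{Clarkson}. Discarding translated cones after a sign evaluation is an idea of~\cite{CLY}, and weights on guesses for a few coordinates also occur in~\cite{OpenAI}. For diagonal matrices the task is essentially a generalized ham-sandwich problem, for which fast algorithms in fixed dimension are known~\cite{SZ}.

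\section{Definite multiparameter eigenvalue problems}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean and spectral norms and set $\|A\|=\max_k\max_{\|\lambda\|=1}\|A_k(\lambda)\|$, with $\lambda$ real. We assume $\|A\|\le1$, which can be arranged by scaling. For a tuple $u=(u_1,\ldots,u_m)$ of unit vectors, let $W(u)\in\R^{m\times(m+1)}$ have the entries $u_k^\He A_{k\ell}u_k$, and let $J(u)$ consist of its columns $\ell=1,\ldots,m$.

\begin{definition}
The MEP is \emph{locally definite} if $W(u)$ has rank $m$ for all $u$, and \emph{right definite} if $\det J(u)>0$ for all $u$. For $\mu\in\R^m$, let $D_k(u)$ be the determinant of $J(u)$ with row $k$ replaced by $\mu^\T$. The MEP is \emph{elliptic} with respect to $\mu$ if $D_k(u)\ne0$ for all $k$ and $u$. It is \emph{left definite} with respect to $\mu$ if all $D_k(u)$ are positive and all $A_{k0}$ are negative definite.
\end{definition}

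Up to the signs of the equations, ellipticity is the cofactor condition studied in~\cite{BS}. Left definite problems are elliptic and locally definite~\cite{Volkmer}. For $\sigma=\pm1$, let $\cP^\sigma$ be the set of real unit vectors $\lambda$ for which some $u$ satisfies
\[
W(u)\lambda=0\quad\text{and}\quad\sigma\det\begin{pmatrix}\lambda^\T\\ W(u)\end{pmatrix}>0 .
\]

\begin{theorem}[{\cite[Theorems 1.4.1 and 1.4.3]{Volkmer}}]\label{thm:volkmer}
The MEP is locally definite if and only if for every $\tau\in\{\pm1\}^m$ there is $\alpha\in\R^{m+1}$ with $\tau_kA_k(\alpha)\succ0$ for all $k$. In this case each of $\cP^+$ and $\cP^-$ contains exactly one eigenvalue of each multiindex.
\end{theorem}

The eigenvalue in $\cP^\sigma$ is said to have \emph{signed index} $(\bi,\sigma)$. With $\bi$ fixed, we denote it by $\lambda^\sigma$. The functions $F_k$ are positively homogeneous, and Weyl's inequality gives
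\begin{equation}\label{eq:weyl}
\lambda_{\min}(A_k(d))\le F_k(z+d)-F_k(z)\le\lambda_{\max}(A_k(d)).
\end{equation}
In particular they are $1$-Lipschitz.

To measure definiteness, consider the convex hull of the possible $k$-th rows of $W(u)$,
\[
C_k=\{(\tr\rho A_{k0},\ldots,\tr\rho A_{km})^\T\colon\rho\succeq0,\ \tr\rho=1\},
\]
which lies in the unit ball, and define the \emph{margin}
\[
\delta(A)=\min\Bigl\{\Bigl\|\sum_ky_kc_k\Bigr\|\colon c_k\in C_k,\ \|y\|_1=1\Bigr\}\le1 .
\]
By Theorem~\ref{thm:volkmer}, local definiteness is equivalent to $\delta(A)>0$. Also $|\delta(A)-\delta(B)|\le\|A-B\|$. If $\delta(A)>0$, take the point of least norm in the convex hull of $\bigcup_k\tau_kC_k$ and normalize it to a unit vector $\alpha_\tau$. These vectors satisfy
\begin{equation}\label{eq:alpha}
\alpha_{-\tau}=-\alpha_\tau\ne0,\qquad\tau_kA_k(\alpha_\tau)\succeq\gamma\|\alpha_\tau\|I\quad\text{for all }k\text{ and }\tau\in\{\pm1\}^m,
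\end{equation}
with $\gamma=\delta(A)$.

For a locally definite problem, the rows of $W(u)$ in the definition of $\cP^\sigma$ may be replaced by arbitrary $c_k\in C_k$. Indeed, if $c_k^\T\lambda=0$, then $u_k^\He A_k(\lambda)u_k=0$ for some unit vector $u_k$. Moving each $c_k$ along a segment to the corresponding row of $W(u)$ keeps the rows independent and orthogonal to $\lambda$, so the determinant keeps its sign. Hence $\cP^\sigma$ is a continuous image of $C_1\times\cdots\times C_m$ and is path connected. Clearly $\cP^-=-\cP^+$.

\subsection{Backward and forward errors}\label{sec:errors}

Let vectors $\alpha_\tau$ satisfy~\eqref{eq:alpha} with some $\gamma>0$. Triangulate the boundary of $[-1,1]^m$ by the $K=2\cdot m!$ simplices
\[
\{-1=y_{\pi(1)}\le\cdots\le y_{\pi(m)}\le1\},\qquad\{-1\le y_{\pi(1)}\le\cdots\le y_{\pi(m)}=1\},
\]
where $\pi$ runs over the permutations. This triangulation is centrally symmetric. Extend $\tau\mapsto\alpha_\tau$ linearly on the cone over each simplex to get a continuous odd map $\varphi\colon\R^m\to\R^{m+1}$. Its image $\Sigma=-\Sigma$ is a union of $K$ cones $S$, each generated by $m$ of the $\alpha_\tau$. Give $S$ the \emph{label} $(k,\vartheta)$ if its simplex lies in the facet $y_k=\vartheta$. By~\eqref{eq:alpha} and~\eqref{eq:weyl},
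\begin{equation}\label{eq:cone}
\vartheta A_k(s)\succeq\gamma\|s\|I\quad\text{and}\quad\vartheta F_k(z+s)\ge\vartheta F_k(z)+\gamma\|s\|\qquad\text{for }s\in S,\ z\in\R^{m+1}.
\end{equation}
Thus $\Sigma$ is disjoint from $\cP^+\cup\cP^-$. By~\eqref{eq:alpha} we also have $\varphi(y)\ne0$ for $y\ne0$.

\begin{lemma}\label{lem:cross}
Every path in $\R^{m+1}$ from a point $x$ to $-x$ meets $\Sigma$.
\end{lemma}

\begin{proof}
Suppose that such a path $p\colon[0,1]\to\R^{m+1}$ avoids $\Sigma$. Then the maps $\Phi_t(y,r)=\varphi(y)+r\,p(t)$ have no zero on the unit sphere of $\R^m\times\R$. After normalization they are homotopic odd maps of the $m$-sphere, so they have the same degree, which is odd by Borsuk's theorem~\cite[Proposition 2B.6]{Hatcher}. But $\Phi_1(y,r)=\Phi_0(y,-r)$, so their degrees are opposite. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:error}
Let $\delta=\delta(A)>0$ and $0\le\varepsilon<\delta^2/4$.
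\begin{enumerate}
\item[(a)] The distance between $\cP^+$ and $\cP^-$ is at least $\delta$.
\item[(b)] Let $\|z\|=1$ and $c_k\in C_k$ satisfy $|F_k(z)|\le\varepsilon$ and $|c_k^\T z|\le\varepsilon$ for all $k$. Then $\sigma=\sign\det(z,c_1,\ldots,c_m)$ is nonzero and $\|z-\lambda^\sigma\|\le2\varepsilon/\delta$.
\item[(c)] Every Hermitian MEP $B$ with $\|A-B\|\le\varepsilon$ is locally definite, and its eigenvalue of signed index $(\bi,\sigma)$ is within $2\varepsilon/\delta$ of $\lambda^\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the set $\Sigma$ for $\gamma=\delta$.

(a) Let $x\in\cP^+$ and $y\in\cP^-$ have distance $D$. Go from $x$ to $y$ along a segment and then to $-x$ within $\cP^-$. By Lemma~\ref{lem:cross}, the segment contains a point $s$ of some cone, say with label $(k,\vartheta)$. By symmetry assume $\|s-x\|\le D/2$, and take $c\in C_k$ with $c^\T x=0$. Then $\delta(1-D/2)\le\delta\|s\|\le|c^\T s|\le D/2$. Hence $D\ge2\delta/(1+\delta)\ge\delta$.

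(b) Let $z'=\sum_ky_kc_k$ be the orthogonal projection of $z$ onto the span of the $c_k$. Then
\begin{equation}\label{eq:proj}
\|z'\|^2=z^\T z'\le\varepsilon\|y\|_1\le(\varepsilon/\delta)\|z'\|.
\end{equation}
So $\|z'\|\le\varepsilon/\delta<1$ and $\sigma\ne0$. The normalization of $z-z'$ lies in $\cP^\sigma$ and is within $2\varepsilon/\delta$ of $z$.

Now go from $z$ to $-\lambda^+$ along a segment, then to $\lambda^-$ within $\cP^-$, and then to $-z$ along a segment. One of the two segments meets $\Sigma$. Therefore $z=r\lambda^{\sigma'}+s$ for some sign $\sigma'$, some $r\ge0$, and some $s\in\Sigma$. By~\eqref{eq:cone}, $\|s\|\le\varepsilon/\delta$. Since $|1-r|\le\|s\|$, we get $\|z-\lambda^{\sigma'}\|\le2\varepsilon/\delta$. As $4\varepsilon/\delta<\delta$, part (a) forces $\sigma'=\sigma$.

(c) Every problem on the segment from $B$ to $A$ has margin at least $\delta-\varepsilon>\varepsilon$. Let $z$ be the stated eigenvalue of $B$, with eigenvectors $u$. Along the segment, the entries of $W(u)z$ have modulus at most $\varepsilon$. By the estimate~\eqref{eq:proj}, $z$ never lies in the row space of $W(u)$, so the determinant keeps the sign $\sigma$. Since $|F_k(z)|\le\varepsilon$, part (b) applies.
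\end{proof}

We work in the bit model. The matrix entries have rational real and imaginary parts, and $L$ is the total bit length of the input, including $\mu$ where it occurs. Tolerances are negative powers of two. The symbol $\poly$ denotes a polynomial whose degree and coefficients are absolute constants.

\begin{definition}\label{def:backward}
A nonzero $z\in\mathbb Q^{m+1}$ is an eigenvalue of signed index $(\bi,\sigma)$ \emph{with backward error $\varepsilon$} if $z/\|z\|$ is the eigenvalue of that signed index of a locally definite Hermitian MEP $B$ with $\|A-B\|\le\varepsilon$.
\end{definition}

By Proposition~\ref{prop:error}(c), a forward error $\zeta$ follows from a backward error $\varepsilon$ with $\log(1/\varepsilon)=\mathcal O(\log(1/\zeta)+\log(1/\delta(A)))$. Eigenvectors are easy to recover. A null vector of $A_k(z)$, or else the longest column of $A_k(z)^{-1}$, satisfies $\|A_k(z)u_k\|\le\sqrt{n_k}\,\varepsilon\|z\|\|u_k\|$.

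We use exact symmetric Gaussian elimination throughout. In polynomial time it gives the inertia of a rational Hermitian matrix, and a rational witness vector if the matrix fails to be definite or semidefinite. In particular, $F_k(z)$ can be compared exactly with a rational number at any rational $z$.

\subsection{Removing the condition number}

The definition of $\delta(A)$ involves semidefinite constraints, so Cramer's rule gives no lower bound for it. We therefore pass to the problem
\[
A^\eta_k(\lambda)=(1-\eta)A_k(\lambda)+\eta\,\frac{\tr A_k(\lambda)}{n_k}\,I,\qquad0<\eta<1 .
\]
This replaces $C_k$ by its subset $(1-\eta)C_k+\eta\bar c_k$, where $\bar c_k\in C_k$ is the rational point given by $\rho=I/n_k$. We have $\|A^\eta\|\le1$ and $\|A-A^\eta\|\le2\eta$. In the next lemma, the number of pencils and the number of real variables are unrelated, and $\delta$ is defined by the same formula.

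\begin{lemma}\label{lem:reg}
Let $A$ be a family of $r$ rational Hermitian pencils of bit length $L$, with $\|A\|\le1$ and $\delta(A)>0$. In time $\poly(L,\log(1/\eta))$ one can compute a rational $\delta_0$ with $0<\delta_0\le\delta(A^\eta)$ and, for any given $\tau\in\{\pm1\}^r$, a rational $\alpha$ with $\|\alpha\|\le1$ and $\tau_kA_k^\eta(\alpha)\succeq(\delta_0/4)I$ for all $k$.
\end{lemma}

\begin{proof}
For a set $\mathcal I$ of indices and Hermitian matrices $X=(X_k)_{k\in\mathcal I}$, put $\mathcal T_{\mathcal I}X=(\sum_{k\in\mathcal I}\tr X_kA_{k\ell})_\ell$. This is a rational linear map. By Cramer's rule there is an explicit integer $M=2^{\poly(L)}$, valid for all $\mathcal I$, such that every $X$ admits $X'\in\ker\mathcal T_{\mathcal I}$ with $\max_k\|X_k-X'_k\|\le M\|\mathcal T_{\mathcal I}X\|$. Set
\[
n=\max_kn_k,\qquad\theta=\frac{\eta}{2rnM},\qquad\delta_0=\frac{\theta^r}{r}.
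\]
Suppose that $\delta(A^\eta)<\delta_0$. Then $\|\sum_ky_kc_k\|<\delta_0$ for some $y$ with $\|y\|_1=1$ and some $c_k\in C_k$ given by matrices $\rho_k\succeq(\eta/n)I$. Some $|y_k|$ is at least $1/r$. Hence one of the $r$ intervals $[\theta^{j+1}/r,\theta^j/r)$, $0\le j<r$, contains no $|y_k|$. For this $j$, let $\mathcal I=\{k\colon|y_k|\ge\theta^j/r\}\neq\emptyset$ and $X_k=y_k\rho_k$. Then
\[
\|\mathcal T_{\mathcal I}X\|\le\delta_0+(r-1)\theta^{j+1}/r\le\theta^{j+1}.
\]
So some $X'\in\ker\mathcal T_{\mathcal I}$ satisfies $\|X_k-X_k'\|\le\theta^j\eta/(2rn)$. Each $X_k$ is definite, with eigenvalues of modulus at least $\theta^j\eta/(rn)$, and so each $X'_k$ is definite. The matrices $X'_k/\tr X'_k$ then give linearly dependent points of the sets $C_k$, $k\in\mathcal I$. This contradicts $\delta(A)>0$.

As in~\eqref{eq:alpha}, there is now a unit vector $\alpha_\tau$ with $\tau_kA^\eta_k(\alpha_\tau)\succeq\delta_0I$ for all $k$. The convex set of admissible $\alpha$ contains the ball of radius $\delta_0/4$ about $\alpha_\tau/2$, and Gaussian elimination provides a separation oracle for it. The ellipsoid method~\cite[Theorem 3.2.1]{GLS} finds a point of this set in the stated time.
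\end{proof}

\begin{lemma}\label{lem:reduce}
Let $A$ be locally definite, and let $x$ be the eigenvalue of signed index $(\bi,\sigma)$ of $A^{\varepsilon/4}$. Every rational $z\ne0$ with $\bigl\|z/\|z\|-x\bigr\|\le\varepsilon/2$ has backward error $\varepsilon$ for $A$.
\end{lemma}

\begin{proof}
Let $Q$ be a plane rotation taking $z/\|z\|$ to $x$, so that $\|Q-I\|\le\varepsilon/2$ and $\det Q=1$. Then $B_k(\lambda)=A_k^{\varepsilon/4}(Q\lambda)$ has the properties in Definition~\ref{def:backward}.
\end{proof}

\section{Multiparameter Sturm--Liouville problems}\label{sec:SL}

To see where ellipticity comes from, consider the equations
\begin{equation}\label{eq:SL}
(p_ku_k')'+q_ku_k+\sum_{\ell=1}^m\lambda_\ell\,a_{k\ell}(x_k)\,u_k=0,\qquad k=1,\ldots,m,
\end{equation}
on intervals, with continuous coefficients and $p_k>0$. Suppose that the St\"ackel matrix $J(x)=(a_{k\ell}(x_k))$ is invertible everywhere, and put $g(x)^\T=\mu^\T J(x)^{-1}$. The product $U(x)=\prod_ku_k(x_k)$ then solves
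\[
\sum_{k=1}^mg_k(x)\,(\partial_kp_k\partial_k+q_k)\,U+\Bigl(\sum_{\ell=1}^m\mu_\ell\lambda_\ell\Bigr)U=0 .
\]
When~\eqref{eq:SL} arises in this way from a Helmholtz or Schr\"odinger equation, the coefficients $g_k$ are positive.

Symmetric finite differences lead to Hermitian matrices $A_{k0}$ and to diagonal matrices $A_{k\ell}$, $\ell\ge1$, which hold the values of $a_{k\ell}$ at the nodes. By multilinearity, $\det J(u)$ and $D_k(u)$ are convex combinations of values of $\det J(x)$ and $g_k(x)\det J(x)$, respectively. Since $\det J(x)$ has constant sign, the discrete problem satisfies
\begin{equation}\label{eq:staeckel}
J(u)\text{ is invertible and }\mu^\T J(u)^{-1}\text{ has positive entries, for all }u.
\end{equation}
It is therefore locally definite and elliptic, whatever the potentials $q_k$ are.

For ellipsoidal coordinates in dimension $m$, the coefficients are $a_{k\ell}(x_k)=(-1)^{m-k}x_k^{\ell-1}$ up to a positive factor in each row, and $x_1<\cdots<x_m$. For $\mu=e_m$, Lagrange interpolation gives $g_k(x)=1/\prod_{j\ne k}|x_k-x_j|$ up to these factors. The Laguerre test problems of~\cite[Section 5.2]{Eis} take the same form after sign changes of the equations and a triangular change of parameters.

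\section{A polynomial-time method for elliptic problems}\label{sec:elliptic}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with the following property. Given a rational, locally definite Hermitian MEP, a rational $\mu$ with respect to which it is elliptic, a signed index $(\bi,\sigma)$, and $\varepsilon$, it computes an eigenvalue of that signed index with backward error $\varepsilon$ in time $\poly(L,\log(1/\varepsilon))$. In particular, this applies to every rational MEP that is left definite with respect to $\mu$.
\end{theorem}

The case $m=1$ is contained in Theorem~\ref{thm:fpt}, so we assume $m\ge2$. We first choose coordinates in which the largest and smallest coordinate errors control the signs of the $F_k$. For $d\in\R^m$ write $\osc d=\max_jd_j-\min_jd_j$.

Replacing $A_k$ by $-A_k$ changes $i_k$ to $n_k+1-i_k$ and reverses $\sigma$. Such sign changes are therefore harmless.

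\begin{lemma}\label{lem:normal}
Let $A$ and $\mu$ be as in Theorem~\ref{thm:main}. In time $\poly(L,\log(1/\eta))$ one can find sign changes of the equations and rational vectors $\alpha,v_1,\ldots,v_m\in\R^{m+1}$ such that
\begin{equation}\label{eq:normal}
A^\eta_k\Bigl(r\alpha+\sum_jd_jv_j\Bigr)\succeq(r+\osc d)\,I\qquad\text{whenever }r\ge0\text{ and }d_k=\max_jd_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\{\lambda\colon\lambda_0=0,\ \sum_{\ell\ge1}\mu_\ell\lambda_\ell=0\}$, which has dimension $m-1$. Complex unit spheres are connected, so each $D_j(u)$ has constant sign. By multilinearity it keeps this sign when the rows are taken from the sets $C_k$. Thus, for each $j$, any $c_k\in C_k$ with $k\ne j$ restrict to linearly independent functionals on $V$.

It follows that the restrictions of $\bar c_1,\ldots,\bar c_m$ to $V$ satisfy a linear relation whose coefficients $w_k$ are all nonzero. We change signs so that all $w_k>0$. For each $j$, apply Lemma~\ref{lem:reg} to the pencils $A_k$, $k\ne j$, restricted to $V$ in a suitably scaled rational basis. After scaling, this gives $v_j\in V$ with
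\[
A_k^\eta(v_j)\preceq-I\qquad\text{for all }k\ne j .
\]
The matrix $Z=(\bar c_k^\T v_j)_{kj}$ has negative off-diagonal entries and satisfies $w^\T Z=0$. For large $\omega$, the matrix $\omega I-Z$ has positive entries and the positive left eigenvector $w$, so $\omega$ is its Perron root. Hence the kernel of $Z$ is spanned by a positive vector $t$. We compute it and scale it so that all $t_j\ge1$. The vector $\sum_jt_jv_j\in V$ is annihilated by all $\bar c_k$, so it is zero. After replacing $v_j$ by $t_jv_j$ we have $\sum_jv_j=0$, and therefore
\[
A_k^\eta\Bigl(\sum_jd_jv_j\Bigr)=\sum_{j\ne k}(d_k-d_j)\bigl(-A^\eta_k(v_j)\bigr)\succeq(\osc d)\,I\qquad\text{if }d_k=\max_jd_j .
\]
Finally, Lemma~\ref{lem:reg} for the whole problem gives, after scaling, $\alpha$ with $A_k^\eta(\alpha)\succeq I$ for all $k$.
\end{proof}

\subsection{Searching by inertia counts}

We now state the search theorem. Let $\chi\colon\Z^N\to\{\pm1\}^N$ be any map. A pair $(h,b)\in\{\pm1\}\times\Z^N$ is \emph{consistent} with $\chi$ if, for all $p\in\Z^N$ and all $k$,
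\[
h(b_k-p_k)=\max_jh(b_j-p_j)\ge0\quad\Longrightarrow\quad\chi_k(p)=h .
\]

\begin{theorem}[{\cite[Theorem 2]{OpenAI}, \cite[Theorem 2.5]{ACIT}}]\label{thm:search}
There is a deterministic algorithm that, given $N$, $R$, and query access to $\chi$, returns $p\in\Z^N$ with the following property. For every consistent pair $(h,b)$ with $\|b\|_\infty\le R$, we have $p\ge b$ if $h=1$ and $p\le b$ if $h=-1$, entrywise. The number of queries, their bit lengths, and the remaining running time are polynomial in $N$ and $\log R$.
\end{theorem}

The version in~\cite{ACIT} allows targets that are short sums of signed powers of two. Binary expansion gives the form above.

\begin{proposition}\label{prop:core}
Let $\Lambda$ be a positive integer, and let $G\colon\R\times\R^m\to\R^m$ be $\Lambda$-Lipschitz in the maximum norms. Assume that
\begin{equation}\label{eq:G}
G_k(t+r,y+d)\ge G_k(t,y)+r+\osc d\qquad\text{whenever }r\ge0\text{ and }d_k=\max_jd_j .
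\end{equation}
Assume also that $G(t^*,y^*)=0$, where $|t^*|\le1$, $\|y^*\|_\infty\le1$, and $y^*_m=0$. Then $(t^*,y^*)$ can be found up to $\zeta$ in each coordinate, using $\poly(m,\log\Lambda,\log(1/\zeta))$ bit operations and evaluations of the signs of $G$ at rational points.
\end{proposition}

\begin{proof}
Let $g$ be the largest power of two not exceeding $\zeta/(5\Lambda^2)$, and put $R=1/g+4\Lambda^2$. Let $b$ be an integer vector nearest to $y^*/g$. Then $b_m=0$ and $\|G(t^*,gb)\|_\infty\le\Lambda g$. For rational $t$ and $p\in\Z^m$ define
\[
\chi^t_k(p)=1\ \text{ if }G_k(t,gp)<0,\qquad\chi^t_k(p)=-1\ \text{ otherwise.}
\]

We first locate $t^*$. If $t\le t^*-2\Lambda g$ and $k$ maximizes $b_k-p_k$, then~\eqref{eq:G} gives
\[
G_k(t,gp)\le G_k(t^*,gb)-2\Lambda g<0 .
\]
So $(1,b+\mathbf 1)$ is consistent with $\chi^t$, where $\mathbf 1$ is the all-ones vector. The output of Theorem~\ref{thm:search} then has $p_m\ge1$. In the same way, if $t\ge t^*+2\Lambda g$, then $(-1,b-\mathbf 1)$ is consistent and $p_m\le-1$.

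Now bisect $[-1,1]$. Move the lower endpoint to the midpoint $t$ if the output for $\chi^t$ has $p_m>0$, and move the upper endpoint otherwise. The lower endpoint stays at most $t^*+2\Lambda g$, and the upper endpoint stays at least $t^*-2\Lambda g$. Once the length is at most $\Lambda g$, the lower endpoint $t$ satisfies $|t-t^*|\le3\Lambda g$.

Fix this $t$, so that $\|G(t,gb)\|_\infty\le3\Lambda^2g$. Apply Theorem~\ref{thm:search} to the first $m-1$ components of $\chi^t$, with $p_m=0$ held fixed. Suppose that $b_k-4\Lambda^2-p_k$ is nonnegative and maximal among $k<m$. Then $d=g(b-p)\in\R^m$ has its maximum at $k$. Since $d_m=0$, we have $\osc d\ge4\Lambda^2g$. By~\eqref{eq:G},
\[
G_k(t,gp)\le G_k(t,gb)-4\Lambda^2g<0 .
\]
Thus $(1,(b_k-4\Lambda^2)_{k<m})$ is consistent. Symmetrically, so is $(-1,(b_k+4\Lambda^2)_{k<m})$. The output satisfies $\|p-b\|_\infty\le4\Lambda^2$, and hence $\|gp-y^*\|_\infty\le5\Lambda^2g\le\zeta$.
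\end{proof}

\begin{algorithm}[t]
\caption{Eigenvalue of a locally definite elliptic MEP}\label{alg:elliptic}
\begin{algorithmic}
\Require $A$, $\mu$, a signed index $(\bi,\sigma)$, and $\varepsilon$
\Ensure An eigenvalue of signed index $(\bi,\sigma)$ with backward error $\varepsilon$
\State replace $A$ by $A^{\varepsilon/4}$
\State compute the sign changes and $\alpha,v_1,\ldots,v_m$ of Lemma~\ref{lem:normal}, and adjust $(\bi,\sigma)$
\State compute $\beta$ orthogonal to $\bar c_1,\ldots,\bar c_m$ with $\|\beta\|\le1$ and $\sigma\det(\beta,\bar c_1,\ldots,\bar c_m)>0$
\State find $(t,y)$ by Proposition~\ref{prop:core}, with signs from the inertias of $A_k(\beta+t\alpha+\sum_jy_jv_j)$
\State\Return $z=\beta+t\alpha+\sum_jy_jv_j$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:elliptic}. Here $F_k$, $\cP^\sigma$, and $\lambda^\sigma$ refer to $A^{\varepsilon/4}$ after the sign changes. Let
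\[
E=\Bigl\{t\alpha+\sum_jy_jv_j\colon t\in\R,\ y\in\R^m,\ y_m=0\Bigr\}.
\]
For $(t,y)\ne0$, apply~\eqref{eq:normal} to $(t,y)$ or to its negative. It shows that one of the pencils is definite at the corresponding point. Hence $E$ is a hyperplane that misses $\cP^\sigma$. The set $\cP^\sigma$ is connected and contains $\beta/\|\beta\|$, so $\lambda^\sigma$ and $\beta$ lie on the same side of $E$. A positive multiple of $\lambda^\sigma$ can therefore be written as
\[
x^*=\beta+t^*\alpha+\sum_jy_j^*v_j,\qquad y^*_m=0 .
\]

Put $G_k(t,y)=F_k(\beta+t\alpha+\sum_jy_jv_j)$. This map is Lipschitz with any integer constant $\Lambda\ge\|\alpha\|+\sum_j\|v_j\|$, and it satisfies~\eqref{eq:G} by~\eqref{eq:normal} and~\eqref{eq:weyl}. Comparing $(t^*,y^*)$ with $(0,0)$ in~\eqref{eq:G} gives
\[
|t^*|+\osc y^*\le\|G(0,0)\|_\infty\le\|\beta\|\le1 .
\]
So Proposition~\ref{prop:core} applies and yields $z$ with $\|z-x^*\|\le\Lambda\zeta$.

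The vectors $\alpha$, $\beta$, $v_j$ have bit length $\poly(L,\log(1/\varepsilon))$. Hence $\log\Lambda$ and $\log(1/\dist(\beta,E))$ are bounded by such a polynomial. Choose $\zeta\le\varepsilon\dist(\beta,E)/(4\Lambda)$ with polynomially many bits. Since $\|x^*\|\ge\dist(\beta,E)$,
\[
\bigl\|z/\|z\|-\lambda^\sigma\bigr\|\le2\Lambda\zeta/\|x^*\|\le\varepsilon/2 .
\]
Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Lowest eigenvalues of separable operators}

If $J(u)$ is invertible for all $u$, the inhomogeneous problem has exactly one eigenvalue $\lambda^{\bi}\in\R^m$ of each multiindex. It corresponds to $\sigma=\sign\det J(u)$.

\begin{lemma}\label{lem:diag}
Let the $A_{k\ell}$ with $\ell\ge1$ be diagonal, and let all $J(u)$ be invertible. Then an eigenvalue of signed index $(\bi,\sign\det J)$ with backward error $\varepsilon2^{-\poly(L)}$ gives $\lambda^{\bi}$ with absolute error $\varepsilon$, after division by its entry $z_0$.
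\end{lemma}

\begin{proof}
The number $\det J(u)$ is a convex combination of the determinants obtained from coordinate vectors $u_k$. These are rational, have bit length $\poly(L)$, and share one sign. Hence $\Gamma=\max_u\|J(u)^{-1}\|\le2^{\poly(L)}$. By diagonality, the last $m$ entries of any $c_k\in C_k$ form row $k$ of some $J(u)$. Thus $\delta(A)\ge1/(\sqrt m\,\Gamma)$. Also $\|\lambda^{\bi}\|\le\sqrt m\,\Gamma$, so the normalized eigenvalue has $\lambda_0\ge2^{-\poly(L)}$. Now apply Proposition~\ref{prop:error}(c).
\end{proof}

\begin{corollary}\label{cor:lowest}
Let a rational Hermitian MEP have diagonal $A_{k\ell}$ for $\ell\ge1$ and satisfy~\eqref{eq:staeckel} for a given rational $\mu$. Then any $\lambda^{\bi}$ can be computed with absolute error $\varepsilon$ in time $\poly(L,\log(1/\varepsilon))$. The $\nu$ smallest of the $\prod_kn_k$ numbers $\mu^\T\lambda^{\bi}$, counted with multiplicity, can be computed with absolute error $\varepsilon$ in time $\nu\poly(L,\log(1/\varepsilon))$.
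\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:diag}. For the second we use the monotonicity and the search order of~\cite[Sections 4.1 and 5.1]{Eis}. If $\bi\le\mathbf j$ entrywise, the functions~\eqref{eq:F} for $\bi$ are nonnegative at $(1,\lambda^{\mathbf j})$. By~\eqref{eq:weyl}, some $u$ satisfies $J(u)(\lambda^{\mathbf j}-\lambda^{\bi})\ge0$, and~\eqref{eq:staeckel} gives $\mu^\T\lambda^{\bi}\le\mu^\T\lambda^{\mathbf j}$.

Keep a pool of multiindices, initially $\{(1,\ldots,1)\}$, with their values computed up to $\varepsilon/3$. Repeatedly output a member $\bi$ of least computed value and replace it by those admissible $\bi+e_k$ that have not been seen before. Every multiindex not yet output is entrywise at least some member of the pool. So the true value of the $j$-th output exceeds the $j$-th smallest value by at most $2\varepsilon/3$. Sorting the first $\nu$ outputs gives the claim, at the cost of at most $\nu m+1$ eigenvalue computations.
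\end{proof}

\section{A reweighting method for locally definite problems}\label{sec:fpt}

Without ellipticity, we do not have coordinates as in Lemma~\ref{lem:normal}. There may even be no hyperplane separating $\cP^+$ from $\cP^-$~\cite[Section 1.5]{Volkmer}. We use the cones of Section~\ref{sec:errors} instead, each with its own affine chart.

\begin{theorem}\label{thm:fpt}
There is a deterministic algorithm that, given a rational, locally definite Hermitian MEP, a signed index, and $\varepsilon$, computes an eigenvalue of that signed index with backward error $\varepsilon$ in time $m^{\mathcal O(m^2)}\poly(L,\log(1/\varepsilon))$.
\end{theorem}

By Lemma~\ref{lem:reduce}, we may replace $A$ by $A^{\varepsilon/4}$ and must then approximate $\lambda^\sigma$ up to $\zeta=\varepsilon/2$. Lemma~\ref{lem:reg} provides $\delta_0\le\delta=\delta(A)$ and vectors $\alpha_\tau$. We compute them for $\tau_1=1$ and set $\alpha_{-\tau}=-\alpha_\tau$.

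We want the $m$ generators of each cone $S$ to be linearly independent. To arrange this, replace $\alpha_\tau$ by $\alpha_\tau+t\,b_\tau$. Here the $b_\tau$ with $\tau_1=1$ are the distinct vectors $(1,j,\ldots,j^m)$, $1\le j\le2^{m-1}$, and $b_{-\tau}=-b_\tau$. No simplex has two antipodal vertices, so each of the $K$ Gram determinants is a nonzero polynomial of degree $2m$ in $t$. Among $2mK+1$ trial values with all $\|tb_\tau\|\le\delta_0/8$, one therefore works. The new vectors satisfy $\|\alpha_\tau\|\le2$ and~\eqref{eq:alpha} with $\gamma=\delta_0/16$. Put
\[
\xi'=\frac{\delta_0\min(\delta_0,\zeta)}{10},\qquad\xi=\frac{\gamma\xi'}{14},\qquad\omega=\frac{\xi}{2(m+1)},\qquad g=\frac{\xi}{8m(m+1)} .
\]

Let $h_S$ be a normal to the span of $S$ with $\|h_S\|_\infty=1$. Consider the cube of side $2\omega$ centered at $\lambda^\sigma$. Each slab $|h_S^\T z|\le\omega/(2K)$ covers at most a fraction $1/(2K)$ of its volume. So the cube contains a point $\hat x$ with
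\begin{equation}\label{eq:xhat}
|h_S^\T\hat x|>\frac{\omega}{2K},\qquad\|\hat x-\lambda^\sigma\|\le\frac{\xi}{2},\qquad|F_k(\hat x)|\le\xi\|\hat x\|_\infty\qquad\text{for all }S\text{ and }k.
\end{equation}
For the last bound, use $\|\hat x-\lambda^\sigma\|\le\xi/(2\sqrt{m+1})$ and $\|\hat x\|_\infty\ge1/(2\sqrt{m+1})$. The point $\hat x$ appears only in the analysis.

The hyperplanes $h_S^\perp$ cut $\R^{m+1}$ into $m^{\mathcal O(m^2)}$ open chambers, and we run Algorithm~\ref{alg:reweight} for each of them. For a chamber $\Omega$, orient the normals so that $h_S^\T z>0$ on $\Omega$. Let $a_{S,1},\ldots,a_{S,m}$ be the generators of $S$, and let $e_S$ be a signed coordinate vector with $h_S^\T e_S=1$. Define coordinates $\theta_{S,j}$ on $\Omega$, their rounded values, and grid points by
\[
\frac{z}{h_S^\T z}=e_S+\sum_j\theta_{S,j}(z)\,a_{S,j},\qquad T_{S,j}(z)=\Bigl\lfloor\frac{\theta_{S,j}(z)}{g}\Bigr\rfloor,\qquad w_S(q)=e_S+g\sum_jq_ja_{S,j}\quad(q\in\Z^m).
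\]
There are $H=mK$ coordinates $(S,j)$. By~\eqref{eq:xhat} and Cramer's rule, we can compute $R$ with $\log R=\poly(L,\log(1/\varepsilon))$ such that all $T_{S,j}(\hat x)$ lie in $X=\{-R,\ldots,R\}$ when $\hat x\in\Omega$.

For each coordinate we keep positive weights on $X$. Its \emph{marks} are, for $\nu=1,\ldots,4H$, the least element at which the cumulative weight reaches the fraction $\nu/(4H)$ of the total. In particular, $R$ is a mark. A \emph{gap} is a maximal interval of unmarked elements of $X$. It carries at most the fraction $1/(4H)$ of the weight.

A pair $(S,q)$ is \emph{tested} if each $q_j$ is a mark of $(S,j)$. If $S$ has label $(k,\vartheta)$, a tested pair is \emph{active} if
\[
\vartheta F_k(w_S(q))>\xi\|w_S(q)\|_\infty .
\]
A point $y\in\Omega$ is \emph{excluded} if some active pair $(S,q)$ satisfies $T_{S,j}(y)\ge q_j$ for all $j$.

\begin{algorithm}[t]
\caption{Candidate eigenvalues from one chamber}\label{alg:reweight}
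\begin{algorithmic}
\Require A chamber $\Omega$
\Ensure A list of rational candidates
\State give weight $1$ to every element of $X$, for every coordinate $(S,j)$
\For{$\lfloor2H\log_2(2R+1)\rfloor+1$ rounds}
\State compute the marks, list $w_S(q)$ for all tested pairs, and determine the active pairs
\State find a point $y\in\Omega$ that is not excluded, and stop if there is none
\State for each $(S,j)$ such that $T_{S,j}(y)$ lies in a gap, double the weights on that gap
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $\hat x\in\Omega$. Then $\hat x$ is never excluded. In each round, either a listed point $w$ satisfies $\bigl\|w/\|w\|-\lambda^\sigma\bigr\|\le\xi'$, or the weight of $T_{S,j}(\hat x)$ is doubled for some coordinate $(S,j)$.
\end{lemma}

\begin{proof}
For a cone $S$ with label $(k,\vartheta)$, write $\kappa=1/(h_S^\T\hat x)\ge1/(2(m+1))$. If an active pair $(S,q)$ excluded $\hat x$, then $\kappa\hat x=w+s$ with $w=w_S(q)$ and $s\in S$. By~\eqref{eq:cone},
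\[
\vartheta F_k(\kappa\hat x)>\xi\|w\|_\infty+\gamma\|s\|\ge\xi\|\kappa\hat x\|_\infty ,
\]
which contradicts~\eqref{eq:xhat}. So the round finds a point $y$.

The convex sets $\Omega$ and $-\Omega$ are disjoint from $\Sigma$. Apply Lemma~\ref{lem:cross} to the polygonal path from $\hat x$ through $y$ to $-\hat x$. It gives $(1-t)y-t\hat x\in S$ for some cone $S$ and some $0<t<1$. Since $h_S$ vanishes on $S$, we have $(1-t)h_S^\T y=t\,h_S^\T\hat x$. Therefore $y/(h_S^\T y)-\hat x/(h_S^\T\hat x)\in S$, and so
\[
T_{S,j}(\hat x)\le T_{S,j}(y)\qquad\text{for all }j .
\]
If one of the intervals $[T_{S,j}(\hat x),T_{S,j}(y)]$ contains no mark, then both of its endpoints lie in the same gap, and the weight of $T_{S,j}(\hat x)$ is doubled.

Otherwise choose a mark $q_j$ in each interval and let $w=w_S(q)$. Since $y$ is not excluded, $(S,q)$ is not active, and thus $\vartheta F_k(w)\le\xi\|w\|$. From $g(q_j+1)>\theta_{S,j}(\hat x)$ we obtain $w+g\sum_ja_{S,j}=\kappa\hat x+s$ with $s\in S$. Hence
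\[
w=\kappa\lambda^\sigma+s+e,\qquad\|e\|\le\kappa\xi/2+2mg\le\kappa\xi .
\]
Now~\eqref{eq:cone} gives
\[
\gamma\|s\|-\kappa\xi\le\vartheta F_k(w)\le\xi(\kappa+\|s\|+\kappa\xi).
\]
As $\xi\le\gamma/2$, it follows that $\|s\|\le6\kappa\xi/\gamma$. Thus $\|w/\kappa-\lambda^\sigma\|\le7\xi/\gamma$. Normalizing at most doubles this bound, and $14\xi/\gamma=\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Consider the chamber containing $\hat x$. Suppose that the second alternative of Lemma~\ref{lem:round} holds in each of $n$ rounds. Then in some coordinate the weight of $T_{S,j}(\hat x)$ is at least $2^{n/H}$. The total weight of that coordinate is at most
\[
(2R+1)\Bigl(1+\frac1{4H}\Bigr)^n\le(2R+1)\,2^{n/(2H)} .
\]
Hence $n\le2H\log_2(2R+1)$. The algorithm runs longer than this, so it lists a point whose normalization is within $\xi'$ of $\lambda^\sigma$.

It remains to recognize a good candidate. Scale each candidate to a rational $z$ with $1\le\|z\|\le2$, and discard it unless $|F_k(z)|\le2\xi'$ for all $k$. For a remaining $z$, Gaussian elimination gives vectors at which the Rayleigh quotient of $A_k(z)$ is at least $-2\xi'$ and at most $2\xi'$, respectively. A convex combination of the two corresponding rows is a rational $c_k\in C_k$ with $|c_k^\T z|\le2\xi'$. By Proposition~\ref{prop:error}(b), the point $z/\|z\|$ is within $4\xi'/\delta\le\zeta$ of $\lambda^{\sigma'}$, where $\sigma'=\sign\det(z,c_1,\ldots,c_m)$. We return any remaining candidate with $\sigma'=\sigma$. The point found above is not discarded. It has $\sigma'=\sigma$ by Proposition~\ref{prop:error}(a), because $\xi'+4\xi'/\delta<\delta$.

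For the running time, note that $H=m^{\mathcal O(m)}$. A round has at most $K(4H)^m$ tested pairs, and each needs one inertia count. On $\Omega$, the condition $T_{S,j}(y)\ge q_j$ is a homogeneous linear inequality in $y$. Whether $y$ is excluded thus depends only on its face in an arrangement of at most $4H^2+K$ hyperplanes in $\R^{m+1}$. The $H^{\mathcal O(m)}$ faces, like the chambers, are enumerated by inserting one hyperplane at a time and solving linear programs. After $n$ rounds, each weight function has at most $2n+1$ constant pieces and integer values at most $2^n$, so the marks are computed in time $\poly(n,H,\log R)$. Multiplying these costs by the numbers of rounds and chambers gives $m^{\mathcal O(m^2)}\poly(L,\log(1/\varepsilon))$.
\end{proof}

\section{Games and complementarity problems}\label{sec:limits}

Two special cases with diagonal matrices put the theorems in context. They are matrix versions of known correspondences; compare~\cite{BFGSSW}. Recall that a P-matrix is a square matrix with positive principal minors.

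\begin{proposition}\label{prop:hard}
\begin{enumerate}
\item[(a)] Computing the value of a rational turn-based discounted stochastic game reduces in polynomial time to the task of Theorem~\ref{thm:main} for problems that are both left and right definite.
\item[(b)] If the conclusion of Theorem~\ref{thm:main} holds for all right definite problems with diagonal $2\times2$ matrices, then rational P-matrix linear complementarity problems can be solved in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let the discount factor be $\gamma\in(0,1)$. Suppose that action $a$ in state $k$ has transition vector $p_{ka}$ and reward $r_{ka}$. Adding a constant makes all rewards positive. For $v\in\R^m$ put
\[
A_k(\lambda_0,v)=\diag_a\bigl(v_k-\gamma p_{ka}^\T v-r_{ka}\lambda_0\bigr).
\]
Take $i_k=n_k$ at the maximizing states and $i_k=1$ at the minimizing states. The equations $F_k(1,v)=0$ are then the optimality equations of the game. Each $J(u)$ equals $I-\gamma P$ for a stochastic matrix $P$. So $\det J(u)>0$ and $\mathbf 1^\T J(u)^{-1}>0$. Also $A_{k0}\prec0$. The problem is thus right definite, and left definite with respect to $\mathbf 1$.

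(b) Given a P-matrix $M$ and a vector $q$, put $A_k(\lambda_0,v)=\diag(v_k,(Mv)_k+q_k\lambda_0)$ and $i_k=2$. Then $F_k(1,v)=0$ for all $k$ means that $v\ge0$, $Mv+q\ge0$, and $v^\T(Mv+q)=0$. The number $\det J(u)$ is a convex combination of $1$ and the principal minors of $M$, so it is positive.

In both cases the solution solves a nonsingular rational linear system and has polynomial bit length. Lemma~\ref{lem:diag} and continued fractions recover it exactly.
\end{proof}

Part (a) explains why a tool as strong as Theorem~\ref{thm:search} appears: polynomial time for these games was open before~\cite{OpenAI}. The complexity of the problem in part (b) is still open; see~\cite{MVV}.

\section{Conclusion and outlook}

For left definite problems, and more generally for locally definite elliptic ones, the eigenvalue of any signed multiindex can be computed in polynomial time up to a prescribed backward error. For all other locally definite problems, the superpolynomial part of the cost can be confined to a factor that depends on $m$ alone.

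These are worst-case complexity results. We have not optimized the exponents or implemented the methods, and we expect Newton's method to be much faster whenever it converges. The normalization of Lemma~\ref{lem:normal} may be useful for simpler iterations, since it makes every $F_k$ monotone in each of the new parameters. It would also be interesting to replace the factor $m^{\mathcal O(m^2)}$ by $2^{\mathcal O(m)}$, and to decide whether Proposition~\ref{prop:hard}(b) has a converse for general Hermitian matrices.

\end{document}
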